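\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\q}{\mathrm q}
\newcommand{\w}{\mathrm w}
\newcommand{\ms}{\mathcal D}
\newcommand{\UE}{\widehat U}
\newcommand{\XE}{\widehat X}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{The One State Algorithm for stable scalar systems:\\
a short proof that its mean square error converges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The One State Algorithm decodes online the binary input of a scalar linear system with pole $\q\in(0,1)$. For independent uniform bits and white Gaussian noise, Fosson proved that its mean square error has a long-time limit. Her analysis has two parts: one for a contractive range of parameters, where the limit is shown to be independent of the initial error, and one for the general case. We replace both with a single one-step inequality: on a compact invariant interval, the error dynamics always contracts on average for the distance $1-e^{-\lambda|x-y|}$, with a suitable $\lambda$. The proof takes about a page, has no case distinction, and uses no ergodic or compactness theorem. Under the same assumptions, it shows that the limit never depends on the initial error, and that after $K$ bits the mean square error is within $O(1/K)$ of it.
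\end{abstract}

\section{Introduction}\label{s_intro}
Let a sequence of bits $U_k\in\{0,1\}$ drive the system
\begin{equation}\label{system}
\left\{\begin{array}{l}
X_{k+1}=\q X_k+\w U_k\\
Y_{k+1}=cX_{k+1}+N_{k+1}
\end{array}\right.\qquad k=0,1,\dots
\end{equation}
where $\q\in(0,1)$ and $\w,c\in\R$. The bits are independent and uniform, and $(N_k)$ is an independent white Gaussian noise of variance $\sigma^2>0$. The One State Algorithm (OSA) guesses $U_k$ from $Y_{k+1}$ and from its current estimate of $X_k$. A wrong guess affects all the later estimates, so it is not evident that the error rate settles down.

Fosson \cite{fos} proved that it does, by studying the Markov Process of the state estimation errors. Theorem 1 of \cite{fos} assumes, with $\kappa=\sqrt{2/(e\pi)}$, that
\begin{equation}\label{range}
\frac{c^2\w^2}{\sigma^2}>4\ \text{ and }\ \q<\frac1{3+\kappa},
\qquad\text{or}\qquad
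\frac{c^2\w^2}{\sigma^2}\le4\ \text{ and }\ \q\le\frac1{1+\kappa}.
\end{equation}
It states that the law of the process converges in Wasserstein distance to a unique measure $\mu$, uniformly over initial errors of size at most $|\w|/(1-\q)$, and that the Mean Square Error (MSE) tends to the error probability under $\mu$. The proof checks Euclidean contraction on average, through a study of the maxima of a Gaussian mixture, and applies a theorem of Stenflo \cite{sten01}. Theorem 2 of \cite{fos} drops \eqref{range}, but gives a limit that might depend on the initial error. Its proof rests on Lipschitz bounds for all the powers of the kernel and on the theorems of Prohorov and Ascoli--Arzel\`a.

In this paper we obtain both theorems from one elementary argument, which proves the conclusion of the first without assuming \eqref{range}. Suppose that two decoders read the same data and that their estimates are at distance $t$. If they make the same guess, the distance becomes $\q t$; on a bounded set of errors, this has probability at least $e^{-Lt}$ for some $L$. The new distance $T$ therefore satisfies
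\[
\E\, e^{-\lambda T}\ge e^{-(L+\q\lambda)t},
\]
and $L+\q\lambda<\lambda$ for large $\lambda$. Thus $1-e^{-\lambda t}$ decreases on average, whatever happens when the guesses differ.

The contribution is this proof. For $c\w\ne0$, the error process chooses among three contractions with smooth, positive, place-dependent probabilities, and the ergodicity of such processes is classical \cite{df37,norman,bdeg}; see \cite{sten12} for a survey. The closest work in method that we know is the transport argument of Kloeckner, Lopes and Stadlbauer \cite{kls}. Our two devices, a concave change of distance \cite{ly,hm,em} and backward iteration \cite{letac,df99}, are also well known. No result from these papers is used in the proof.

Sections \ref{s_prob} and \ref{s_alg} recall the model and the algorithm. Section \ref{s_analysis} contains the theorem, its proof, and a comparison with earlier arguments. Some final remarks follow.

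\subsection{Notation}
We write $\Prob$ and $\E$ for probability and expectation, and $\mathbf 1\{\cdot\}$ for the indicator of an event. The Kantorovich (or Wasserstein) metric on compactly supported probability measures on $\R$ is
\[
d_W(\mu,\nu)=\sup\left\{\Big|\int f\dd\mu-\int f\dd\nu\Big|\ :\ f\text{ is $1$-Lipschitz}\right\}.
\]
If a closed interval carries both measures, it makes no difference whether $f$ is defined on that interval or on $\R$.

\section{Problem Statement}\label{s_prob}
Throughout, $\q\in(0,1)$ and $c,\w\in\R$ are arbitrary, and the hypotheses on \eqref{system} are those of \cite{fos}.

\emph{Assumption 1:} $N_1,N_2,\dots$ are independent, with law $\mathcal N(0,\sigma^2)$, $\sigma>0$.

\emph{Assumption 2:} $U_0,U_1,\dots$ are uniform on $\{0,1\}$, independent of each other and of the noise.

The decoder starts from an estimate $\XE_0$ whose error $\alpha=\XE_0-X_0$ is a given real number, and produces bits $\UE_0,\UE_1,\dots$. We look for the limit, as $K\to\infty$, of
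\[
\MSE_K(\alpha)=\frac1K\sum_{k=0}^{K-1}\E(U_k-\UE_k)^2
=\frac1K\sum_{k=0}^{K-1}\Prob(\UE_k\ne U_k).
\]

\section{Binary Input Reconstruction}\label{s_alg}
The OSA selects the bit whose predicted output is nearer to the measurement, and updates its estimate accordingly:
\begin{equation}\label{osa}
\left\{\begin{array}{l}
\UE_k=\mathbf 1\big\{|Y_{k+1}-c\q\XE_k|>|Y_{k+1}-c\q\XE_k-c\w|\big\}\\[2pt]
\XE_{k+1}=\q\XE_k+\w\UE_k.
\end{array}\right.
\end{equation}
Set
\[
D_k=\XE_k-X_k,\qquad V_k=N_{k+1}+c\w\left(U_k-\tfrac12\right).
\]
Then $Y_{k+1}-c\q\XE_k=V_k-c\q D_k+c\w/2$. Squaring the inequality in \eqref{osa}, we find $\UE_k=b_k(D_k)$ and $D_{k+1}=W_k(D_k)$, where
\begin{equation}\label{maps}
b_k(x)=\mathbf 1\{c\w(V_k-c\q x)>0\},\qquad
W_k(x)=\q x+\w\big(b_k(x)-U_k\big).
\end{equation}
The $W_k$ are the random functions of \cite{fos}, written so as to allow any signs of $c$ and $\w$. The pairs $(b_k,W_k)$ are independent and identically distributed, since the $k$-th one is built from $(U_k,N_{k+1})$ only.

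\section{Analysis of the Algorithm}\label{s_analysis}
By \eqref{maps}, $(D_k)$ is a Markov Process. Let $P^k(\alpha,\cdot)$ be the law of $D_k$ when $D_0=\alpha$, and let
\[
g(x)=\Prob\big(b_0(x)\ne U_0\big),\qquad
\ms=\left[-\frac{|\w|}{1-\q},\frac{|\w|}{1-\q}\right].
\]
Since $D_k$ is independent of $(U_k,N_{k+1})$, we have, as in \cite{fos},
\begin{equation}\label{mse}
\MSE_K(\alpha)=\frac1K\sum_{k=0}^{K-1}\int g(z)\,P^k(\alpha,\mathrm dz).
\end{equation}

\begin{theorem}\label{main}
Let $\q\in(0,1)$ and $c,\w\in\R$, and let Assumptions 1 and 2 hold. There is a unique probability measure $\mu$ on $\ms$ such that
\[
\sup_{x\in\ms}d_W(P^k(x,\cdot),\mu)\longrightarrow0\qquad\text{as }k\to\infty.
\]
Moreover, for every $R\ge|\w|/(1-\q)$ there are $C<\infty$ and $\rho\in(0,1)$, depending on $R,\q,c,\w,\sigma$, such that
\begin{equation}\label{rates}
d_W(P^k(\alpha,\cdot),\mu)\le C\rho^k,\qquad
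\Big|\MSE_K(\alpha)-\int_{\ms}g\dd\mu\Big|\le\frac CK
\end{equation}
for all $|\alpha|\le R$, $k\ge0$ and $K\ge1$.
\end{theorem}

With $R=|\w|/(1-\q)$, this contains Theorem 1 of \cite{fos}. Theorem 2 of \cite{fos} asserts that $\MSE_K(\alpha)\to\int g(z)\phi(\alpha,\mathrm dz)$ for every $\alpha$, the measure $\phi(\alpha,\cdot)$ being determined in its proof as the unique weak limit of $\frac1K\sum_{k<K}P^k(\alpha,\cdot)$. This follows by taking $R\ge|\alpha|$: by \eqref{rates}, the measures $P^k(\alpha,\cdot)$ converge weakly to $\mu$, hence so do their averages, and $\phi(\alpha,\cdot)=\mu$ for every $\alpha\in\R$.

\subsection{Contraction on average}\label{ss_contr}
Fix $R\ge|\w|/(1-\q)$ and put $J=[-R,R]$. Since $|W_k(x)|\le\q|x|+|\w|$, each $W_k$ maps $J$ into $J$ and $\ms$ into $\ms$.

The law of $V_0$ is a mixture of two Gaussians, so $p(x)=\Prob(V_0\le c\q x)$ is positive and continuously differentiable. Let $L\ge0$ be a Lipschitz constant of $\log p$ on $J$, and define
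\[
\lambda=\frac{L+1}{1-\q},\qquad
\varepsilon=\frac{e^{-2\lambda R}}{\lambda},\qquad
h(t)=\frac{1-e^{-\lambda t}}{\lambda}=\int_0^te^{-\lambda s}\dd s.
\]
As $\lambda>1$, we have $0<\varepsilon<1$ and
\begin{equation}\label{equiv}
\varepsilon t\le h(t)\le t\qquad\text{for }0\le t\le2R.
\end{equation}

\begin{lemma}\label{contr}
For all $x,y\in J$,
\[
\E\,h\big(|W_0(x)-W_0(y)|\big)\le(1-\varepsilon)\,h\big(|x-y|\big).
\]
\end{lemma}

\begin{proof}
Put $t=|x-y|$ and $T=|W_0(x)-W_0(y)|$, and assume by symmetry that $p(x)\ge p(y)$. The bits $b_0(x)$ and $b_0(y)$ can differ only if $V_0$ lies between $c\q x$ and $c\q y$. Since $p(x)\le1$,
\begin{equation}\label{differ}
\Prob\big(b_0(x)\ne b_0(y)\big)\le p(x)-p(y)\le1-\frac{p(y)}{p(x)}\le1-e^{-Lt}.
\end{equation}
When the bits agree, $T=\q t$. Keeping only this event and using $L+\q\lambda=\lambda-1$, we get
\[
\E\,e^{-\lambda T}\ \ge\ e^{-Lt}e^{-\lambda\q t}\ =\ e^{-\lambda t}e^{t}
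\ \ge\ e^{-\lambda t}(1+t)\ \ge\ e^{-\lambda t}+\lambda\varepsilon t.
\]
Hence $\E\,h(T)\le h(t)-\varepsilon t\le(1-\varepsilon)h(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{ss_proof}
Put $\rho=1-\varepsilon$ and $A=2R/\varepsilon$, and compose the functions in reverse order:
\[
B_k=W_0\circ W_1\circ\dots\circ W_{k-1},\qquad B_0=\mathrm{id}.
\]
The $W_j$ are independent and identically distributed, so $B_k(x)$ has law $P^k(x,\cdot)$. Applying Lemma \ref{contr} to $W_0,\dots,W_{k-1}$ in turn, each time conditionally on the functions to its right, gives $\E\,h(|B_k(x)-B_k(y)|)\le\rho^kh(|x-y|)$. By \eqref{equiv},
\begin{equation}\label{iter}
\E|B_k(x)-B_k(y)|\le A\rho^k\qquad(x,y\in J).
\end{equation}
For $m>k$, $B_m(0)$ is the value of $B_k$ at the point $W_k\circ\dots\circ W_{m-1}(0)$, which lies in $J$ and is independent of $B_k$. Conditioning on this point, we obtain from \eqref{iter}
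\[
\E|B_k(x)-B_m(0)|\le A\rho^k\qquad(x\in J,\ m>k).
\]
The case $x=0$ shows that the $\ms$-valued sequence $B_m(0)$ is Cauchy in $L^1$. Let $Z$ be its limit and $\mu$ the law of $Z$. This measure is carried by $\ms$ and does not depend on $R$. Letting $m\to\infty$, we conclude that
\[
d_W(P^k(x,\cdot),\mu)\le\E|B_k(x)-Z|\le A\rho^k\qquad(x\in J).
\]
The measure $\mu$ is unique because limits for the metric $d_W$ are unique.

Finally, \eqref{differ} gives $|g(x)-g(y)|\le\Prob(b_0(x)\ne b_0(y))\le L|x-y|$ on $J$. Thus, by \eqref{mse}, for $\alpha\in J$,
\[
\Big|\MSE_K(\alpha)-\int_{\ms}g\dd\mu\Big|
\le\frac LK\sum_{k=0}^{K-1}\E|B_k(\alpha)-Z|\le\frac{LA}{\varepsilon K}.
\]
This proves \eqref{rates} with $C=\max\{A,LA/\varepsilon\}$.\qed

\subsection{Similar arguments}
The split into two cases in \cite{fos} comes from the Euclidean distance, and sharper estimates in that distance could not remove it. Indeed, let $c,\w>0$ and $\q\ge1/3$, so that $x=\w/(2\q)$ belongs to $\ms$, and let $y=x-t$ with $t>0$ small. If $b_0(x)\ne b_0(y)$, the new distance is $\w-\q t$. The density of $V_0$ at $c\q x=c\w/2$ is at least $1/(2\sigma\sqrt{2\pi})$, whence
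\[
\liminf_{t\downarrow0}\frac{\E|W_0(x)-W_0(y)|}{t}\ge\frac{c\q\w}{2\sigma\sqrt{2\pi}}.
\]
This exceeds $1$ when the noise is small, while Lemma \ref{contr} still holds.

The general theory of place-dependent iterations offers other routes to ergodicity. The method of Doeblin and Fortet \cite{df37,norman} bounds the Lipschitz constants of all the iterates $P^kf$, extracts limits by compactness, and then shows separately that these limits are constant; a rate is usually obtained from a further spectral argument. Coupling proofs \cite{ks,kls,klo} give a rate directly, but have to construct and analyze a coupling. In \cite{kls}, for instance, the distortion of the transition weights is estimated along paths of arbitrary length and then turned into transport plans. In our proof the coupling is already given by \eqref{maps}, a single time step is examined, and one inequality treats near and distant points together. The completeness of $L^1$ then supplies the limit.

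The ingredients have the following precedents. Lasota and Yorke \cite{ly} used a concave function of the distance to make Markov operators nonexpansive. Truncated or concave distances give strict contraction in \cite{hm,em,hmw}, and exponential profiles like $h$ are familiar in that literature. Changes of metric that make an iterated function system contract on average are studied in \cite{gs}. The map $\lambda\mapsto L+\q\lambda$ is the one that governs the invariant cones of log-Lipschitz functions for transfer operators \cite{liv}; here it acts on the single function $e^{-\lambda|x-y|}$. Section \ref{ss_proof} is the standard backward iteration \cite{letac,df99}. One could instead apply Stenflo's theorem \cite{sten01} to the metric $h(|x-y|)$; we have written the argument out so that the proof is complete as it stands.

\section{Conclusion}
For every $\q\in(0,1)$, under Assumptions 1 and 2, the MSE of the One State Algorithm converges to a value that does not depend on the initial error. This follows from a one-step contraction, which covers the contractive and non-contractive cases of \cite{fos} together.

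Our constants are crude: $\rho$ can be extremely close to $1$, and in the range \eqref{range} the Euclidean estimate of \cite{fos} may give a much better rate. On the other hand, little is required of the distributions. The proof uses only that the pairs $(U_k,N_{k+1})$ are independent and identically distributed, with $U_k$ binary, and that the distribution function of $V_0$ is positive and continuously differentiable.

\end{document}
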